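# THE LIMITS OF EFFICIENT SIMULATION VIA SHIFT-COUPLING

Claude

*Autonomous unpublished manuscript*

Glynn and Wong used shift-coupling to estimate an expected cumulative cost over $[0,t]$ with a work–variance product of order $t$. We determine how far this can be improved for regenerative processes with bounded cost rate, known steady-state mean, and cycle lengths having eight moments. For each such process and each $b<16$, an explicit unbiased estimator gains a factor $b^{\sqrt{\log_2 t}}$, on average over dyadic blocks of horizons, on a set of blocks of positive lower logarithmic density. The number 16 is best possible: for one Markov process with a fully known stationary distribution, no procedure that must learn the jump law by sampling attains any $b>16$. If the cost of a cycle is not a function of its length, our estimator is also optimal for each individual process among procedures that sample cycles, up to constants and a bounded rescaling of the horizon. We obtain corresponding results for $Ef(X(t))$.

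## 1. INTRODUCTION

The effort needed to compute a transient expectation by simulation usually grows with the time horizon $t$. This effort is measured by the *efficiency constant*, the product of the variance and the expected computer time of one replication (Glynn and Whitt [7]). Glynn and Wong [8] showed that steady-state information can slow its growth. For cumulative costs, the constant is typically of order $t^2$ for the naive estimator, of order $t$ under shift-coupling, and bounded under exact coupling. For $Ef(X(t))$, when no exact coupling exists, their stationary control variate reduces the order from $t$ to $o(t)$. The later residual-cycle estimator of Kang, Shahabuddin, and Whitt [11] also achieves order $t$ for cumulative costs.

This paper asks how much of the loss suffered by processes that do not couple is unavoidable. The closest work we know is that of Kahalé [9], who resamples the last steps of a discrete-time chain more often than the first. His bound has order $(\sum_{i<t}\sqrt{v_i/(i+1)})^2$, where $v_i=\operatorname{var}E[f(X_t)\mid X_{t-i}]$. It already gives $o(t)$ when $v_i\to0$ uniformly in $t$. That bound contains contributions from all time scales below $t$, whereas our sharp results rely on one that involves only the scale $t$. The lower bounds in [9,10] concern particular families of estimators. Ours allow arbitrary adaptive and biased procedures.

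Section 2 states our assumptions. In Section 3, we construct a *splicing estimator*, which needs neither a coupling nor a stationary sample. Its efficiency constant $\sigma^2(t)$ is $o(t)$ for cumulative costs, and $\int^\infty\sigma^2(t)t^{-2}\,dt<\infty$ for both problems.

Section 4 quantifies the gain for cumulative costs. The average of $\sigma^2$ over $[2^n,2^{n+1}]$ is at most $2^{n-\eta\sqrt n}$, except for a set of $n$ of upper logarithmic density at most $\eta^2/16$.

In Section 5, we prove a lower bound for each individual process whose cycle cost is not determined by its cycle length. It matches the splicing estimator up to constants and a change of horizon by a factor of at most 4.

Finally, Section 6 constructs Markov processes with uniform stationary distribution for which $o(t)$, the integral condition, and the density $\eta^2/16$ cannot be improved. For one of them, no sampling procedure beats $t\,16^{-(1+o(1))\sqrt{\log_2t}}$ for cumulative costs, on average over any distant unit interval. In particular, the exponent of the shift-coupling rate is optimal.

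## 2. THE BASIC SETTING

We make the following assumptions.

**A1.** The measurable process $X$ is a concatenation of i.i.d. cycles, the first beginning at time 0. The cycle length $\tau$ is positive, $E\tau^8<\infty$, and $|f|\le1$.

**A2.** A cycle is generated in computer time $\chi\ge1$, which we regard as part of the cycle, and $E\chi^2<\infty$. The value of $f(X(\cdot))$ at a point of a stored cycle, or its integral from there to the end of the cycle, can be read in time at most $\chi$. Arithmetic and pointer operations take unit time.

Put
$$\mu=E\tau,\qquad \nu=\frac1\mu E\int_0^\tau f(X(s))\,ds,\qquad W=\int_0^\tau(f(X(s))-\nu)\,ds.$$
Let $0=S_0<S_1<\cdots$ be the regeneration times and $U=\sum_nP(S_n\in\cdot)$ the renewal measure. Let $D(s)$ be the first regeneration time strictly after $s$. Constants $C$ may change from line to line and depend on the process, but not on the horizon or on any running index. We consider two estimation problems.

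*Example 1:* The target is $\alpha(t)=Ef(X(t))$. Put $H(t)=f(X(t))$.

*Example 2:* The target is $\alpha(t)=E\int_0^tf(X(s))\,ds$, and $\nu$ is known. Following [11], put
$$H(t)=-\int_t^{D(t)}(f(X(s))-\nu)\,ds.$$
Since $EW=0$, Wald's identity gives $\alpha(t)=\nu t+EH(t)$.

In both cases we must estimate $u(t)=EH(t)$. Set $H(s)=0$ for $s<0$, and define
$$z(s)=E[H(s);\tau>s],\qquad (Lg)(s)=Eg(s-\tau),\qquad \gamma(s)=\operatorname{var}u(s-\tau).$$
The renewal equation reads $u=z+Lu$. For the standard renewal theory used below, see Asmussen [1].

Recall that $U([s,s+x])\le C(1+x)$. If $g$ is a nonnegative function of a cycle, its expected value on the cycle covering time $s$ is therefore
$$E[g\,U((s-\tau,s])]\le CE[(1+\tau)g].\tag{2.1}$$
On a cycle of length $\tau$ we have $|H|\le1+2\tau$. Hence $u$ is bounded and, for $s\ge0$,
$$E|H(s)|^7+E(D(s)-s)^7\le C,\tag{2.2}$$
$$E[H(s)^2;\tau>s]\le C(1+s)^{-6},\qquad |z(s)|\le C(1+s)^{-7}.\tag{2.3}$$

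We shall twice use the fact that $u$ is nearly invariant under $L$.

**Lemma 1.** *If $s\ge1$ and $0\le k\le s/(4\mu)$, then $P(S_k>s/2)\le Cs^{-4}$ and $\|(u-L^ku)(s-\tau)\|_2\le C/s$.*

*Proof.* The first bound follows from $E(S_k-k\mu)^8\le Ck^4$. Together with (2.3), it gives $\|z(s-S_i)\|_2\le Cs^{-2}$ for $i\le k$. Now use $u-L^ku=\sum_{i<k}L^iz$ and Jensen's inequality, by which $\|(L^iz)(s-\tau)\|_2\le\|z(s-S_{i+1})\|_2$. ∎

## 3. ESTIMATION BASED ON SPLICING

The idea is to simulate many first halves and many second halves of a path, and to join each first half to each second half. Recombination of independent samples is familiar from U-statistics; see Frees [6], Calvin and Nakayama [3], and Kuntz, Crucinio, and Johansen [12]. We also let each second half branch near its end, which is a form of splitting similar to that in [9].

Fix $t\ge8$. Put $\ell=t/2$, and let $m=4^K$ be the largest power of 4 not exceeding $\ell$. Set $b_0=\ell$ and $b_k=\ell-2^k$ for $1\le k\le K$.

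To grow a *tree*, run one path until $D(b_K)$. Then, for $k=K,\dots,1$, split every path into four, and continue each with independent cycles until its own time $D(b_{k-1})$. A path that has already reached that time receives no new cycle at this stage. The tree has $m$ leaves, each a copy of $X$ on $[0,D(\ell))$.

1. Generate $m$ independent copies of $X$ on $[0,D(\ell))$, called *heads*. Let $D_i$ and $H_i$ refer to head $i$, and put $A_i=t-D_i(\ell)$.
2. Independently, grow $m$ independent trees. Let $H_{ji}$ refer to leaf $i$ of tree $j$.
3. Return
$$Y=\frac1m\sum_{i=1}^mH_i(t)1\{A_i<0\}+\frac1{m^2}\sum_{j=1}^m\sum_{i=1}^mH_{ji}(A_i).$$

Every term can be read from the stored paths, because $A_i<\ell$ and a head with $A_i<0$ covers time $t$. Let $\sigma^2(t)$ be the efficiency constant of $Y$. One replication takes time of order $t^2$, so this constant describes budgets large compared with $t^2$.

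**Theorem 1.** *Under A1 and A2, in both examples, $EY=u(t)$ and*
$$\sigma^2(t)\le C\Big(1+t\int_{[0,t/2]}\gamma(t-r)\,U(dr)\Big).\tag{3.1}$$

*Proof.* A head followed by an independent leaf is a copy of $X$ on an interval containing $t$. Thus $Y$ is an average of $m^2$ copies of $H(t)$, and is unbiased.

*Computer time.* By Wald's identity, a head takes expected time at most $Ct$, and a tree at most $C(t+\sum_k4^{K-k+1}2^k)\le Ct$. To evaluate $H_{ji}(A_i)$, walk back from the end of the leaf to the cycle covering $A_i$. By (2.1) and (2.2), the walk and the reading take bounded expected time. The total expected time is at most $Ct^2$.

*Variance.* For a single copy of $X$, let $\mathcal G_k$ be generated by its cycles up to $D(b_k)$. Put $v(t)=\operatorname{var}E[H(t)\mid\mathcal G_0]$ and $Z=m^{-1}\sum_iH_{1i}(A_i)$. Given the heads, the contributions of the trees are i.i.d., so
$$\operatorname{var}Y\le(v(t)+\operatorname{var}Z)/m.\tag{3.2}$$

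Suppose that two leaves separate at the split made at $D(b_k)$. Their terms in $Z$ use different heads, so they are conditionally i.i.d. given the common part of their paths. Their covariance is therefore
$$\operatorname{var}E[H(t-D')\mid\mathcal G_k].$$
Here $X'$ is an independent copy of $X$, with associated process $H'$, and $D'$ is its first regeneration time after $\ell$.

We now exchange the order of the two pieces of path. Write $D''=D(b_k)$ and $\Omega_k=\{D'+D''>t\}$. Regeneration of $X$ at $D''$, and of $X'$ at $D'$, gives
$$E[H(t-D')1_{\Omega_k^c}\mid\mathcal G_k]=E[u(t-D'-D'')\mid\mathcal G_k]=E[H'(t-D'')1_{\Omega_k^c}\mid\mathcal G_k].$$
Moreover,
$$E[H'(t-D'')\mid\mathcal G_k]=u(t-D'')=E[H(t)1\{D''\le t\}\mid\mathcal G_k].$$
Consequently, $E[H(t-D')\mid\mathcal G_k]-E[H(t)\mid\mathcal G_k]$ is the conditional expectation of
$$\big(H(t-D')-H'(t-D'')-H(t)1\{D''>t\}\big)1_{\Omega_k}.$$
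By independence and (2.2), the expression in parentheses has bounded fourth moment. On $\Omega_k$ we have $(D'-\ell)+(D''-b_k)>2^k$, so $P(\Omega_k)\le C2^{-7k}$. By the Cauchy–Schwarz inequality, the last display has second moment at most $C2^{-3k}$. Since $\mathcal G_k\subset\mathcal G_0$, the covariance is at most $2v(t)+C2^{-3k}$.

Each leaf separates from $3\cdot4^{k-1}$ others at level $k$. Hence
$$\operatorname{var}Z\le\frac Cm+\frac1m\sum_{k=1}^K3\cdot4^{k-1}\big(2v(t)+C2^{-3k}\big)\le2v(t)+\frac Cm.$$
As $m>t/8$, (3.2) yields
$$\sigma^2(t)\le C(1+tv(t)).\tag{3.3}$$

Finally, consider the martingale obtained by conditioning $H(t)$ on the first $n$ cycles. Given $S_n=r\le\ell$, its next value is distributed as $u(t-r-\tau)+H(t-r)1\{\tau>t-r\}$. By (2.3), this has variance at most $2\gamma(t-r)+Ct^{-6}$. Summing the variances of the increments up to $D(\ell)$ gives
$$v(t)\le2\int_{[0,\ell]}\gamma(t-r)\,U(dr)+Ct^{-5},$$
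and (3.1) follows. ∎

Write $\bar\sigma^2(T)=T^{-1}\int_T^{2T}\sigma^2(t)\,dt$. Integration of (3.1) gives
$$\bar\sigma^2(T)\le C\Big(1+T\int_{T/2}^{2T}\gamma(s)\,ds\Big).\tag{3.4}$$

**Corollary 1.** *Assume A1 and A2.*

*(a) We have $\sigma^2(t)=o(t)$ in Example 2, and also in Example 1 if $f(X(\cdot))$ is right-continuous.*

*(b) In both examples, with no continuity assumption, $\int_8^\infty\sigma^2(t)t^{-2}\,dt<\infty$.*

*Proof.* (a) If $\tau$ is nonarithmetic, the key renewal theorem shows that $u$ converges to a constant $u_\infty$. It applies because $z$ is right-continuous and satisfies (2.3), and so is directly Riemann integrable. If $\tau$ is arithmetic, the discrete renewal theorem and (2.3) give $u(s)-u_\infty(s)\to0$, where $u_\infty$ is bounded and has the span of $\tau$ as a period. In either case $u_\infty(t-D(\ell))=u_\infty(t)$. By (2.2),
$$v(t)\le\sup_{s\ge t/4}|u(s)-u_\infty(s)|^2+CP(D(\ell)>3t/4)^{1/2}\to0.$$
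Now apply (3.3).

(b) We have $\gamma=L(u^2)-(u-z)^2\le L(u^2)-u^2+2|uz|$ and $\int_0^TL(u^2)\le\int_0^Tu^2$. Thus $\int_0^\infty\gamma<\infty$. Divide (3.4) by $T$ and sum over $T=2^n$. ∎

## 4. THE GUARANTEED GAIN OVER SHIFT-COUPLING

This section concerns Example 2. The *upper logarithmic density* of a set $\mathcal B$ of positive integers is
$$\limsup_{N\to\infty}\frac1{\ln N}\sum_{n\in\mathcal B,\ n\le N}\frac1n.$$
It is called the logarithmic density when the limit exists.

**Theorem 2.** *Assume A1 and A2. In Example 2, for every $\eta>0$, the set*
$$\mathcal B=\{n\ge3:\bar\sigma^2(2^n)>2^{n-\eta\sqrt n}\}$$
*has upper logarithmic density at most $\eta^2/16$. In particular, for $1<b<16$, we have $\bar\sigma^2(T)\le T\,b^{-\sqrt{\log_2T}}$ for infinitely many $T=2^n$.*

The proof controls the frequencies at which the renewal process is nearly periodic. Put
$$\phi(\xi)=Ee^{\mathrm i\xi\tau},\qquad d(\xi)=\|e^{\mathrm i\xi\tau}-1\|_2,\qquad \omega(\epsilon)=\sup\Big\{\frac{d(\xi)}{1+|\xi|}:|1-\phi(\xi)|\le\epsilon\Big\}.$$
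The function $d$ is continuous, even, and subadditive. It satisfies $|1-\phi|\le d$ and $d^2\le2|1-\phi|$. The role of these frequencies in renewal theory is well known (Carlsson [4]), and Boyer [2] uses $d$ to study their approximate additive structure. The convergence rates in those papers require Diophantine conditions on $\tau$. We impose none.

**Lemma 2.** *Let $\epsilon_n=n^22^{-n}/9$. For large $n$, $\bar\sigma^2(2^n)\le C(1+4^n\omega(\epsilon_n)^2)$.*

*Proof.* Put $T=2^n$, $q=\lfloor T/(8\mu n)\rfloor$, and $M=(q^{-1}\sum_{i<q}L^i)^n$. The Fourier multiplier $\widehat M$ of $M$ has modulus at most $\min\{1,2/(q|1-\phi|)\}^n$. For large $n$ we have $\epsilon_n\ge4/q$, so $|\widehat M|\le1/T$ wherever $|1-\phi|>\epsilon_n$. Thus
$$d(\xi)^2|\widehat M(\xi)|^2\le(\omega(\epsilon_n)^2+4T^{-2})(1+\xi^2).\tag{4.1}$$

In Example 2, $u$ is 2-Lipschitz on the real line. Let $g$ agree with $u$ on $(-\infty,2T]$, vanish on $[2T+1,\infty)$, and be linear in between. Then $\int(g^2+g'^2)\le CT$.

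The operator $M$ is a convex combination of powers $L^k$ with $k\le T/(8\mu)$. By Lemma 1, for $T/2\le s\le2T$,
$$\gamma(s)\le2E\big(Mg(s-\tau)-Mg(s)\big)^2+CT^{-2}.$$
Plancherel's identity and (4.1) now give
$$\int_{T/2}^{2T}\gamma\le C\int d^2|\widehat M|^2|\widehat g|^2+\frac CT\le CT(\omega(\epsilon_n)^2+T^{-2}).$$
The lemma follows from (3.4). ∎

Choose $\xi_0>0$ such that $|1-\phi(\xi)|\ge\mu|\xi|/2$ for $|\xi|\le\xi_0$. Since $d(\xi)\le|\xi|\,\|\tau\|_2$,
$$d(\xi)\le C|1-\phi(\xi)|\qquad\text{for }|\xi|\le\xi_0.\tag{4.2}$$
For $j\ge0$, let $\delta_j=\min\{d(\xi):\xi_0\le\xi\le2^j\xi_0\}$. This sequence is nonincreasing, and $\delta_0>0$. The point of the next lemma is that its hypothesis involves $\delta_j$, while its conclusion involves $\delta_{j+1}$.

**Lemma 3.** *If $0<\epsilon<\delta_j^2/8$, then $\omega(\epsilon)\le C(\epsilon+2^{-j}\delta_{j+1})$.*

*Proof.* Let $\xi\ge0$ satisfy $|1-\phi(\xi)|\le\epsilon$, so that $d(\xi)<\delta_j/2$.

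Suppose first that $\delta_{j+1}=\delta_j$. Either $\xi<\xi_0$, and (4.2) applies, or $\xi>2^j\xi_0$, and $d(\xi)/\xi\le2^{-j}\delta_{j+1}/\xi_0$.

Otherwise, there is a $\kappa\in(2^j\xi_0,2^{j+1}\xi_0]$ with $d(\kappa)=\delta_{j+1}$. Write $\xi=a\kappa+\rho$, where $a\ge0$ is an integer and $|\rho|\le\kappa/2\le2^j\xi_0$. Then $a\le2\xi/\kappa\le C2^{-j}\xi$, so it suffices to show that
$$d(\xi)\le C(\epsilon+a\delta_{j+1}).\tag{4.3}$$
We may assume that $d(\xi)>a\delta_{j+1}$. Subadditivity gives $d(\rho)\le d(\xi)+a\delta_{j+1}<\delta_j$, which forces $|\rho|<\xi_0$. Also, $|\phi(\xi)-\phi(\rho)|\le d(a\kappa)\le a\delta_{j+1}$. By (4.2), $d(\rho)\le C(\epsilon+a\delta_{j+1})$. Since $d(\xi)\le d(\rho)+a\delta_{j+1}$, (4.3) follows. ∎

*Proof of Theorem 2.* If $\inf_j\delta_j>0$, let $j\to\infty$ in Lemma 3. Lemma 2 then gives $\bar\sigma^2(2^n)\le Cn^4$, and $\mathcal B$ is finite.

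Otherwise, put $x_j=-2\log_2\delta_j$, allowing the value $+\infty$, so that $x_j\to\infty$. For large $n$, let $j=j(n)$ be the largest index with $x_j\le n-2\log_2n$. Then $\epsilon_n<\delta_j^2/8$, and the two lemmas give
$$\bar\sigma^2(2^n)\le C\big(n^4+2^{2n-2j-x_{j+1}}\big).$$
Every large $n\in\mathcal B$ therefore satisfies
$$n-2\log_2n<x_{j+1}\le n+\eta\sqrt n-2j+C.\tag{4.4}$$

Fix $\eta'>\eta$, and let $\mathcal B_j=\{n\in\mathcal B:n\ge n_*,\ j(n)=j\}$, where $n_*$ is large. Suppose that $\mathcal B_j$ is nonempty, with least element $n_j$. Apply the left side of (4.4) to any $n\in\mathcal B_j$ and the right side to $n_j$. This gives
$$n-2\log_2n<n_j+\eta\sqrt{n_j}-2j+C.$$
If $n_*$ is large enough, independently of $j$, it follows first that $n\le2n_j$, and then that
$$1\le|\mathcal B_j|\le\eta'\sqrt{n_j}-2j.$$
In particular, $\mathcal B_0$ is finite, and $\mathcal B_j$ meets $[1,N]$ only if $j\le\eta'\sqrt N/2$. For $j\ge1$, the arithmetic–geometric mean inequality gives $\eta'\sqrt{n_j}-2j\le\eta'^2n_j/(8j)$. Hence
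$$\sum_{n\in\mathcal B,\ n\le N}\frac1n\le O(1)+\sum_{1\le j\le\eta'\sqrt N/2}\frac{\eta'^2}{8j}=\frac{\eta'^2}{16}\ln N+O(1).$$
Let $\eta'\downarrow\eta$. For the last assertion, take $\eta=\log_2b<4$. ∎

## 5. A LOWER BOUND FOR INDIVIDUAL PROCESSES

A lower bound must specify what the simulationist does not know, since the law of $X$ determines $\alpha(t)$. Suppose that $X$ is built from i.i.d. *inputs* with law $Q$, together with random variables of known law. Each input costs at least one unit of computer time. Let $\mathcal Q_\epsilon$ consist of the laws $Q'$ that satisfy $|dQ'/dQ-1|\le\epsilon$ and give the same value of $\nu$.

A *procedure with budget $c$* draws inputs sequentially, stops, and returns an estimate $\hat\alpha$. Its expected number of draws is at most $c$ under each $Q'\in\mathcal Q_\epsilon$. It may be randomized and biased, it may depend on $t$, $\nu$, $Q$, and $\epsilon$, and all its other computations are free. Define the local minimax constant
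$$\sigma_*^2(t)=\lim_{\epsilon\downarrow0}\ \liminf_{c\to\infty}\ \inf_{\hat\alpha}\ \sup_{Q'\in\mathcal Q_\epsilon}c\,E_{Q'}\big(\hat\alpha-\alpha_{Q'}(t)\big)^2.$$

Consider an estimator that is unbiased on $\mathcal Q_\epsilon$, has a fourth moment, and uses a number $N$ of draws having an exponential moment. Its likelihood ratio lies between $(1-\epsilon)^N$ and $(1+\epsilon)^N$. By dominated convergence, its variance and mean number of draws tend to their values under $Q$, uniformly on $\mathcal Q_\epsilon$, as $\epsilon\downarrow0$. Replicating it shows that its efficiency constant is at least $\sigma_*^2(t)$. In both input models used below, this applies to splicing, so
$$\sigma_*^2(t)\le\sigma^2(t).\tag{5.1}$$

Our tool is Le Cam's two-point method (see Tsybakov [13, Ch. 2]).

**Lemma 4.** *Let $h$ be a bounded function of an input, with $Eh=0$. Suppose that the laws $Q_\theta=(1+\theta h)Q$ all give the same $\nu$, and that $\alpha_{Q_\theta}(t)$ has derivative $\dot\alpha(t)$ at $\theta=0$. If, for small $\theta$, each draw has relative entropy at most $I\theta^2$ with respect to its law at $\theta=0$, then*
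$$\sigma_*^2(t)\ge\dot\alpha(t)^2/(16I).$$
*For draws from $Q_\theta$, one may take $I=Eh^2$.*

*Proof.* Take $\theta=(2cI)^{-1/2}$, so that $Q_\theta\in\mathcal Q_\epsilon$ for large $c$. By the chain rule, the relative entropy between the two laws of the procedure's complete record is at most $1/2$. By Pinsker's inequality, these laws have a common part of mass at least $1/2$. The two squared errors always sum to at least $\Delta^2/2$, where $\Delta=\alpha_{Q_\theta}(t)-\alpha_Q(t)$. Thus one of the mean square errors is at least $\Delta^2/8$. Multiply by $c$ and let $c\to\infty$. The last claim holds because relative entropy is bounded by the $\chi^2$ divergence. ∎

For the rest of this section, the inputs are the cycles. A *stationary draw* returns the cycle covering time 0 in a stationary version of $X$, together with its position. To prevent $\nu$ from revealing the law of $\tau$, as it can when there are only two possible cycles, we assume the following.

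**A3.** $W$ is not almost surely a function of $\tau$.

**Theorem 3.** *Assume A1–A3. In both examples, for $t\ge8$,*
$$\sigma_*^2(t)\le\sigma^2(t)\le C\Big(1+\sup_{t/4\le r\le t}\sigma_*^2(r)\Big).$$
*If $\tau$ is bounded, this remains true when procedures may also make stationary draws at unit cost.*

*Proof.* By (3.1) and (5.1), it suffices to prove, for large $t$ with $\gamma(t)>0$, that
$$t\sqrt{\gamma(t)}\le C(1+\Sigma),\qquad\text{where }\Sigma=\sup_{t/2\le r\le t}\sigma_*(r).\tag{5.2}$$

By A3, there is a bounded function $e$ of a cycle with $E[e\mid\tau]=0$ and $E[eW]=1$. To obtain it, center $\operatorname{sgn}(W-E[W\mid\tau])$ conditionally on $\tau$ and rescale. Put
$$h_0=\frac{u(t-\tau)-Lu(t)}{\sqrt{\gamma(t)}},\qquad h=h_0-e\,E[h_0W].$$
Then $h$ is bounded, $E[h\mid\tau]=h_0$, and $Eh=E[hW]=0$. Also $Eh^2\le C$, uniformly in $t$. Because $E[hW]=0$, the laws $Q_\theta$ preserve $\nu$.

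A stationary draw has density $(1+\theta h)/(1+\theta E[\tau h]/\mu)$ with respect to its law at $\theta=0$. If $\tau$ is bounded, its $\chi^2$ divergence is at most $C\theta^2$ for small $\theta$. In either setting, Lemma 4 applies with $I\le C$.

We next compute the derivative. Put
$$\zeta(r)=E[hH(r);\tau>r],\qquad w(r)=E[h_0u(r-\tau)],\qquad V=U*w.$$
Subtracting the renewal equations under $Q_\theta$ and $Q$ gives
$$u_\theta-u=\theta\,U_\theta*(\zeta+w).$$
As $\theta\to0$, $U_\theta\to U$ in total variation on $[0,t]$. Indeed, each convolution power converges, and the $n$th has mass on $[0,t]$ at most $2^nP(S_n\le t)$, which is summable because $\tau>0$. Hence $\dot\alpha=U*\zeta+V$.

By (2.3), $|\zeta(r)|\le C(1+r)^{-3}$, so $|U*\zeta|\le C$. Lemma 4 therefore gives $|V(r)|\le C(1+\Sigma)$ for $t/2\le r\le t$. Since $|w|\le C$, we also have $|V(r)|\le Ct$ for all $r\le t$. Taking $k=\lfloor t/(4\mu)\rfloor$ and using the first part of Lemma 1, we obtain
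$$\Big|\sum_{i<k}L^iw(t)\Big|=|V(t)-EV(t-S_k)|\le C(1+\Sigma).$$
By the second part of that lemma, each term $L^iw(t)=E[h_0(L^iu)(t-\tau)]$ is within $C/t$ of $w(t)=\sqrt{\gamma(t)}$. This proves (5.2). ∎

*Example 1 (continued):* Section 6 of [8] asks how steady-state information can be exploited, for quantities other than cumulative costs, when coupling fails. In this example, splicing uses no such information. Under A1–A3, knowledge of $\nu$ is thus worth no more than the constants and the change of horizon in Theorem 3. For bounded cycles, the same holds for the ability to generate a stationary version.

## 6. PROCESSES FOR WHICH THE BOUNDS ARE ATTAINED

We now give the procedure complete knowledge of the stationary distribution. On the circle $\mathbb R/\mathbb Z$, let
$$X(t)=t+\sum_{i=1}^{N(t)}J_i\pmod1,$$
where $N$ is a unit-rate Poisson process. The inputs are the jumps $J_i$. We take
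$$Q(\{2^{-j}\})=p_j>0\quad(j\ge1),\qquad p_{j+1}\le p_j/2,\qquad Q(\{0\})=1-\sum_jp_j\ge\tfrac13.\tag{6.1}$$

The process regenerates at its first visit to 0 at or after time 1. Every jump-free unit interval contains a visit to 0, so the cycle length has an exponential tail. Thus A1 holds, and so does A2 if $f$ and its primitive can be evaluated at unit cost.

The stationary distribution is uniform for *every* input law. Stationary versions and paths from arbitrary states can be built from the inputs, so procedures that use them are covered by the definition of $\sigma_*^2$.

These processes fall within Sections 5 and 6 of [8]. They do not couple exactly with a stationary version $X^*$, because $X(t)-t$ is a dyadic rational. They shift-couple at the first visit of $X^*$ to 0.

They also couple asymptotically, as Assumption A5 of [8] requires. Start with the gap $X^*(0)\in[0,1)$, regarded as a real number. Let the two copies share jumps larger than the current gap and take all other jumps independently. The gap is a nonnegative martingale, so it converges. Its limit is 0, since otherwise it would keep making jumps of some fixed size.

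Let $\widehat f(k)=\int_0^1f(x)e^{-2\pi\mathrm ikx}\,dx$, and put
$$\beta_j=|\widehat f(2^{j-1})|\ \text{ in Example 1},\qquad \beta_j=2^{-j}|\widehat f(2^{j-1})|\ \text{ in Example 2}.$$
Integrals of $\sigma_*^2$ are understood as lower integrals, and $\bar\sigma_*^2$ is defined in the same way as $\bar\sigma^2$.

**Lemma 5.** *There are absolute constants $c_0,C_0>0$ such that, under (6.1), for $|f|\le1$ and $1\le t\le2/p_j$,*
$$\int_t^{t+1}\sigma_*^2(r)\,dr\ge c_0\,p_jt^2\beta_j^2-C_0.$$

*Proof.* Let $h$ equal 1 at $2^{-j}$, equal $-p_j/Q(\{0\})$ at 0, and vanish elsewhere. Then $Eh=0$ and $Eh^2\le3p_j$. The only effect of $Q_\theta$ on $X$ is to multiply the rate of jumps of size $2^{-j}$ by $1+\theta$. In Example 1, differentiation of the Poisson probabilities gives
$$\dot\alpha(s)=p_js\,E[f(X(s)+2^{-j})-f(X(s))].$$

For $0\le r\le1$, the $\chi^2$ divergence of the law of $N(t+r)$ from that of $N(t)$ is $e^{r^2/t}-1\le2/t$. The laws of $X(t+r)$ and $X(t)+r$ are therefore within $t^{-1/2}$ in total variation. With
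$$g(r)=E[f(X(t)+r+2^{-j})-f(X(t)+r)],$$
we obtain
$$\dot\alpha(t+r)=p_j\big(tg(r)+O(\sqrt t)\big).\tag{6.2}$$
In Example 2, integration gives instead
$$\dot\alpha(t+r)=\dot\alpha(t)+p_j\Big(t\int_0^rg+O(\sqrt t)\Big).\tag{6.3}$$
The implied constants are absolute.

Let $k=2^{j-1}$. Then $\widehat g(0)=0$ and $\widehat g(k)=-2\widehat f(k)Ee^{2\pi\mathrm ikX(t)}$. Jumps larger than $2^{-j}$ do not change $e^{2\pi\mathrm ikX}$, so
$$|Ee^{2\pi\mathrm ikX(t)}|\ge\exp\Big(-2t\sum_{i\ge j}p_i\Big)\ge e^{-8}.$$
The $k$th Fourier coefficient of $r\mapsto\int_0^rg$ is $\widehat g(k)/(2\pi\mathrm ik)$, and that of a constant is zero. Bessel's inequality, applied to (6.2) or (6.3), yields
$$\int_0^1\dot\alpha(t+r)^2\,dr\ge p_j^2(c_1t^2\beta_j^2-C_1t)$$
for absolute constants $c_1,C_1>0$. Now apply Lemma 4 with $I=3p_j$, and use $p_jt\le2$. ∎

We use lacunary series for $f$, a familiar source of slow convergence on the circle (see, e.g., Czudek and Dolgopyat [5]).

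**Theorem 4.** *Consider the process (6.1). In (a)–(c), let $f(x)=\frac12\sum_{j\ge1}j^{-2}\cos(2^j\pi x)$.*

*(a) Let $p_j=2^{-j^2}$. In Example 2, there is a $c_2>0$ such that, for all large $t$,*
$$\int_t^{t+1}\sigma_*^2(r)\,dr\ge\frac{c_2\,t}{16^{\sqrt{\log_2t}}\,(\log t)^2}.$$

*(b) Let $0<\eta\le4$ and $p_j=2^{-(4j/\eta)^2}$. In Example 2, the set $\{n:\bar\sigma_*^2(2^n)>2^{n-\eta\sqrt n}\}$ has logarithmic density exactly $\eta^2/16$.*

*(c) For any positive function $\psi$ with $\psi(t)\to0$, the $p_j$ can be chosen so that, in both examples,*
$$\limsup_{t\to\infty}\frac{\sigma_*^2(t)}{t\psi(t)}=\infty.$$

*(d) Let $\psi$ be positive and nonincreasing. In Example 1, there exist $(p_j)$ and a continuous $f$ with $|f|\le1$ such that $\int_t^{t+1}\sigma_*^2\ge t\psi(t)$ for all large $t$ if and only if $\int_1^\infty\psi(t)t^{-1}\,dt<\infty$.*

*Proof.* In (a)–(c), $\widehat f(2^{j-1})=1/(4j^2)$. Hence $\beta_j^2\ge4^{-j}/(16j^4)$ in both examples.

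(a) Take $j=\lceil\sqrt{\log_2t}\,\rceil$. Then $4^{-j}\le p_jt\le1$, so
$$p_jt^2\beta_j^2\ge\frac{t\,16^{-j}}{16j^4}.$$
The right side tends to infinity, and the claim follows from Lemma 5.

(b) Put $a=4/\eta$, and fix $\epsilon\in(0,1)$. Consider the integers $n$ with
$$a^2j^2-(2-\epsilon)j\le n\le a^2j^2.$$
For large $j$, these ranges are disjoint. Summing Lemma 5 over the unit intervals in $[2^n,2^{n+1}]$ gives
$$\log_2\bar\sigma_*^2(2^n)\ge2n-a^2j^2-2j-O(\log j)\ge n-(4-\epsilon)j-O(\log j).$$
Since $\eta\sqrt n=4j+O(1)$, all these $n$ belong to the set when $j$ is large. The $j$th range contributes $(2-\epsilon+o(1))/(a^2j)$ to the sum of $1/n$. Summing over $j\le\sqrt N/a$ and letting $\epsilon\downarrow0$ gives lower logarithmic density at least $a^{-2}=\eta^2/16$. Theorem 2 and (5.1) supply the matching upper bound.

(c) Choose $t_j=1/p_j$ to grow so fast that (6.1) holds, $t_j4^{-j}\ge j^5$, and $\psi\le4^{-j}j^{-5}$ on $[t_j,\infty)$. By Lemma 5, the ratio $\sigma_*^2(r)/(r\psi(r))$ is at least a constant multiple of $j$ at some $r\in[t_j,t_j+1]$, for each large $j$.

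(d) Necessity follows from Corollary 1(b) and (5.1). For sufficiency, take $p_j=2^{-j-1}$. Since $\sum_j\psi(2^j)<\infty$, there is a square-summable real sequence $(a_j)$ with
$$\frac{a_j^2}{\psi(2^j)+2^{-j}}\to\infty.$$
By Banach's theorem on lacunary coefficients (Zygmund [14, Ch. XII, Sect. 7]), every square-summable real sequence has the form $(\widehat f(2^{j-1}))_{j\ge1}$ for some continuous real function $f$ on the circle. Choose such an $f$ for $(a_j)$, and rescale it so that $|f|\le1$. For $2^j\le t<2^{j+1}$, Lemma 5 gives the lower bound $c_0t\beta_j^2/2-C_0$, which exceeds $t\psi(t)$ for large $j$. ∎

*Example 1 (continued):* Part (c) shows that the rate $o(t)$ of the control variate estimator in [8] cannot be replaced by any specified smaller rate, whatever procedure is used. Part (d) identifies exactly which lower bounds $t\psi(t)$, with $\psi$ nonincreasing, can persist over all distant unit intervals.

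*Example 2 (continued):* Part (c) shows that the gain over shift-coupling can grow arbitrarily slowly along a sequence of horizons. Theorem 2 shows that, for each $b<16$, a gain of $b^{\sqrt{\log_2t}}$ is nevertheless available on a positive logarithmic proportion of dyadic blocks. Parts (a) and (b) show that neither the number 16 nor that proportion can be increased.
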